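# THE RANDOMIZED COMPLEXITY OF THE CONTINUOUS p-CENTER PROBLEM ON A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous $p$-center problem on a tree with $n$ vertices is solved in $O(n\log\log\log n)$ expected time, uniformly in $p$, on a real RAM with the floor function. For $p=O(n)$ the floor function is not needed. A matching lower bound holds in the algebraic model: randomized computation trees with the four arithmetic operations need depth $\Omega(n\log\log\log n)$, even on caterpillars with $p\le n$. In particular, the problem has no linear-time algorithm in that model.

**Key words.** location, $p$-centers, parametric search, randomized algorithms, algebraic computation trees, lower bounds

## 1. Introduction

Let $T$ be a tree with $n$ vertices and positive edge lengths. We regard every edge as a segment, so that $T$ becomes a metric space. The *continuous $p$-center problem* asks for the $p$-radius

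$$r_p=\min_{y_1,\dots,y_p\in T}\ \max_{x\in T}\ \min_j d(x,y_j).$$

Both the centers and the demand points may lie inside edges, and $p$ may be much larger than $n$. A given radius can be tested in $O(n)$ time, and the same procedure describes an optimal set of centers once $r_p$ is known [5]. The question is how much more it costs to find $r_p$ than to test it. Table 1 lists the bounds.

**Table 1.** *Bounds for the continuous $p$-center problem on a tree.*

| Reference | Bound |
|---|---|
| Chandrasekaran and Daughety [5] | $O(n^2\log p)$ |
| Megiddo and Tamir [16] | $O(n\log^3 n)$ |
| The same with Cole's method [6]; see [19] | $O(n\log^2 n)$ |
| Theorem 1 | $O(n\log\log\log n)$, expected |
| Theorem 2 | $\Omega(n\log\log\log n)$, algebraic model |

Megiddo and Tamir obtained the first bound that does not depend on $p$. Frederickson [7] later gave linear-time algorithms for the three variants in which the centers, the demand points, or both are confined to vertices. Gawrychowski et al. [9] did the same for dispersion on vertices. Wang and Zhang [19] improved the weighted problem of [16] to $O(n\log n)$. For the continuous problem we know of no published bound below $O(n\log^2n)$ for general $p$.

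**THEOREM 1.** *For every $p$, the radius $r_p$ can be computed in $O(n\log\log\log n)$ expected time on a real RAM with random choices and the floor function. The answer is always correct. If $p=O(n)$, the floor function is not needed.*

An *algebraic computation tree* [2] applies $+,-,\times,\div$ to inputs and real constants, branches on signs, and outputs a computed value. A *randomized* tree of depth $t$ is a probability distribution on trees of depth at most $t$ that is correct on each input with probability at least $2/3$.

**THEOREM 2.** *For every large $n$ there are a caterpillar with at most $n$ vertices and an integer $p\le n$ such that every randomized algebraic computation tree that finds $r_p$ from the edge lengths has depth $\Omega(n\log\log\log n)$.*

By truncation, Theorem 2 also bounds the expected time of algorithms that never err. Thus for $p=O(n)$ the randomized algebraic complexity is $\Theta(n\log\log\log n)$, and optimization is strictly harder than testing. The lower bound does not cover machines with floors, radicals or word operations. We do not determine the deterministic complexity.

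The two proofs explain the triple logarithm in the same way. The search resembles interpolation search, and the number of rounds it needs is polynomial in $\log\log n$. Preparing the tree for $k$ rounds costs $\log k$ per vertex.

Several ideas are borrowed. Sublinear tests by preprocessing small pieces come from [7], [9], and solving subproblems in random order comes from Chan [4]. The lower bound has analogues in the $\log\log n$ pass bound for selection [3] and in the comparison bound for deferred searching [13]. Infinitesimals and leading monomials were used against randomized algebraic trees in [10], [11]. Our use of sparse error sets follows fault-tolerant computation [8].

## 2. The algorithm

### 2.1. Formulas

For reals $a,b$ with fractional parts $\alpha,\beta$, define

$$a\oplus b=\lfloor a\rfloor+\lfloor b\rfloor+\begin{cases}\max(\alpha,\beta),&\alpha+\beta<1,\\ 1+\min(\alpha,\beta),&\alpha+\beta\ge1.\end{cases}$$

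This operation is nondecreasing in both arguments, and

$$\lfloor a\oplus b\rfloor=\lfloor a+b\rfloor,\qquad \lfloor(a\oplus b)+c\rfloor=\lfloor a+(b\oplus c)\rfloor. \tag{1}$$

To check the second identity, take $a,b,c\in[0,1)$. Both sides are 0 if no two of these numbers sum to at least 1, are 2 if every two do, and are 1 otherwise.

For fixed $b$, the map $a\mapsto a\oplus b$ is constant on one interval per period and is a translation elsewhere. It is right continuous and jumps only where $a+b$ is an integer. If $0<b<1/2$, it sends $[m-b,m+b]$ to $m+b$ for every integer $m$ and fixes all other points.

A *formula* is an expression tree built from the constant 0, the operation $\oplus$, and *shifts*. A shift adds an affine function of a parameter $\lambda$ with nonnegative slope. Every formula $f$ is nondecreasing in $\lambda$. Its *threshold* is $\inf\{\lambda:f(\lambda)\ge0\}$.

Root $T$ and give every leaf the value 0. Add $\lambda d$ along an edge of length $d$, and combine the branches at a vertex by $\oplus$. This yields a formula $s$ of size $O(n)$. It expresses the usual greedy rule for dispersion [5].

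**ASSERTION 1.** *For $\lambda>0$, we have $s(\lambda)\ge p$ if and only if $r_p\ge1/(2\lambda)$.*

*Proof.* Multiply all lengths by $\lambda$. Consider nonempty sets of points with mutual distances at least 1. The *score* of such a set is its size, minus 1, plus its distance from the root. If that distance is at least 1, a point can be added one unit above the nearest point without changing the score. So the integer part of the best score is the largest size minus 1.

We show by induction that the best score is $s$. An edge attached above the root adds its length to the best score, since points on that edge do not help.

Now join two trees with best scores $a,b$ at their roots. If $\alpha+\beta\ge1$, the union of two best sets of largest size is optimal. Otherwise no two sets of largest size can be combined without loss. Assume $\beta\le\alpha$ and delete the nearest point of the second set. Its other points have depth at least $1-\beta>\alpha$, so the union is admissible and has score $a\oplus b$. It is optimal because any set of this size has largest size in one of the two trees.

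Finally, Shier's theorem [18] states that on a tree $2r_p$ is the largest possible minimum distance among $p+1$ points. ∎

It therefore suffices to find the threshold of $s-p$.

A *context* is a formula with one leaf replaced by a variable. For fixed $\lambda$ it is a nondecreasing map $\Phi$ with $\Phi(a+1)=\Phi(a)+1$. It composes the operations along the path from the variable to the top. Let $\Phi^*$ perform the same operations in reverse order. Monotonicity and (1) give

$$|\Phi(a)-\Phi(0)-a|\le1,\qquad \lfloor\Phi(a)+c\rfloor=\lfloor a\oplus\Phi^*(c)\rfloor. \tag{2}$$

A context of size $m$ equals a single translation $a+C$ except on $O(m)$ intervals per period, on each of which it is constant. The sorted description is its *table*. It is built in $O(m\log m)$ time by halving the path and merging, and it evaluates $\Phi$ in $O(\log m)$ time.

### 2.2. An overview

In the rest of §2, $f$ is a formula of size $n$ with a finite threshold. Let $S\lambda+C$ be the sum of its shifts. It differs from $f$ by at most $n$. We can therefore start with an interval $I=(\lambda_0,\lambda_1)$ such that $f(\lambda_0)<0\le f(\lambda_1)$ and $S|I|=O(n)$.

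A *test* evaluates $f$ at a point of $I$ and narrows $I$ accordingly. The *ends* of $I$ are its two points infinitesimally close to $\lambda_0$ and $\lambda_1$; we evaluate there by carrying values together with slopes. If the truth of $f\ge0$ is the same at both ends, the threshold is an endpoint and we stop.

A solver has *overhead* $h$ if it finds the threshold of every formula of size $n$ in $O(nh(n))$ expected time.

Overhead $\log^3n$ follows from Megiddo's method [15]. Find the integer parts of the shifts by binary search. Then evaluate $f$ by tree contraction [17], composing tables by independent binary searches. This takes $O(\log^2n)$ rounds of $O(n)$ comparisons between affine functions of $\lambda$. Each round is decided on all of $I$ by $O(\log n)$ tests, and at the end $f$ is affine on $I$.

**ASSERTION 2.** *Let $h=\lceil\log^3n\rceil$ or $h=\lceil\log\log n\rceil$. A solver with overhead $h$ yields one with overhead $\log h$.*

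Two applications give the bound of Theorem 1. We prove Assertion 2 in §§2.3–2.6, for large $n$. Preprocessing takes $O(n\log h)$ expected time, and each of three phases takes $O(n)$.

Call a formula, or a node, *steady* if $\lfloor8\cdot\text{value}\rfloor$ is constant on $I$. Our aim is to make nearly all nodes of $f$ steady, since $f$ can then be compressed. We use the following form of the argument in [4].

**ASSERTION 3.** *Let each object of a family have a discrete set of critical values, and call it clear if none lies in $I$. Draw $R$ objects independently from one distribution, and clear each in turn by tests. The expected number that are not already clear when drawn is $O(\log R)$. Afterwards, the expected measure of the objects that are not clear is at most $2/R$.*

*Proof.* For an object, consider its largest critical value with $f<0$ and its smallest with $f\ge0$. The $i$th object needs work only if one of these two is a strict record among the first $i$ objects. This has probability at most $2/i$. Apply the same bound to one more draw. ∎

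### 2.3. Preprocessing

Write $f_z$ for the subformula at a node $z$. For a descendant $u$ of $z$, let $\Phi_{zu}$ be the context with $f_z=\Phi_{zu}(f_u)$. The formulas $f_z$, $\Phi^*_{zu}(c)$ and $f_u\oplus\Phi^*_{zu}(c)$, with $c$ constant, are called *derived*.

**ASSERTION 4.** *Let $2\le b\le\log^{O(1)}n$. After $O(n\log b)$ expected time, during which $I$ is narrowed, every derived formula $G$ has the following properties.*

(a) *It can be evaluated at a point of $I$ in $O((n/b)\log b)$ time.*

(b) *If it has $\nu$ unsteady nodes, a formula of size $O(n/b+b\nu)$ that agrees with $G$ on $I$ can be built in $O((n/b)\log b+b\nu)$ time.*

*Proof.* Cut $f$ in the standard way into $O(n/b)$ single nodes and $O(n/b)$ *pieces* of size at most $b$, each a context or a whole subformula. Bisect $I$ until $S|I|\le n/b^2$, using $O(\log b)$ tests. All but $100n/b^2$ pieces then have total slope at most $1/(100|I|)$. Call these pieces *slow*.

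A slow piece is *resolved* if every comparison made in building its tables, forward and reversed, has the same outcome at both ends of $I$. The compared quantities are affine, so the tables are then valid throughout $I$, with affine entries.

Each comparison tests an integer against a signed sum of $O(1)$ sums of shifts along paths. A slow piece thus has $b^{O(1)}$ critical values in $I$, and they can be listed. Sample $b$ slow pieces and clear them by one binary search over their critical values, using $O(\log b)$ tests. By Assertion 3, the unresolved pieces have expected total size $O(n/b)$. Build the tables, and repeat until this size bound holds.

A derived formula uses all but $O(1)$ of its pieces whole, either forward or reversed. This proves (a).

For (b), note that a resolved whole subformula is affine on $I$. Consider a resolved context $\Phi$ in $G$, with input $a(\lambda)$. A jump of $\Phi$ first arises at some $\oplus$ node whose two operands, a translate of the input and a side value, sum to an integer $m$. Its position $x(\lambda)$ is therefore nonincreasing in $\lambda$. Moreover, that node has value at least $m$ exactly when $a\ge x$. So we can tell from the two ends of $I$ whether $a$ passes a jump. If it does, the piece contains an unsteady node.

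Suppose that $a$ is steady and passes no jump. Between consecutive jumps $\Phi$ is continuous, and all its nonconstant parts lie on the line $a+C$. Hence, unless it is simply that translation,

$$\Phi(a)=\min(\max(a+C,A),B).$$

Here $A,B,C$ are affine and nondecreasing, and each varies by at most $1/100$ on $I$.

If the two operands of the maximum or minimum have disjoint ranges, one can be dropped. Otherwise they lie in a common interval of length less than $1/2$. Since $\oplus$ is $\max$ on $[0,1/2)^2$ and $1+\min$ on $[1/2,1)^2$, the operation can be written with one $\oplus$ and constant shifts.

Each such piece is thus replaced by $O(1)$ nodes. Only $O(\nu)$ resolved pieces remain. ∎

We apply Assertion 4 twice: with $b=h^{25}$ for evaluations and tests, and with $b'=h^6$ for compression.

### 2.4. Phase 1

Let $V=O(n)$ be the increase of $f$ between the ends of $I$. While $V>\log^{20}n$, perform the following round.

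Put $m=\lceil V^{0.8}\rceil$. Cut $f$ into $O(m)$ single $\oplus$ nodes and $O(m)$ contexts or subformulas $\Phi_i$ of size $O(n/m)$. By (1) and (2), the step function

$$\varphi=\sum_i\lfloor\Phi_i(0)\rfloor$$

differs from $f$ by $O(m)$. All its terms can be evaluated at the ends of $I$ in $O((n/b)\log b+mb)$ time.

The function $\varphi$ has $O(V)$ unit jumps in $I$, counted with multiplicity. Each is the threshold of some $\Phi_i(0)$ minus an integer. Sample $\lceil V^{0.6}\rceil$ jumps uniformly and locate them with the solver of overhead $\log^3n$. This costs $O(nV^{-0.2}\log^3n)=O(n/\log n)$.

By Hoeffding's inequality, with probability at least $1/2$ the sample gives a nondecreasing step function $\hat f$ with $|\hat f-f|\le c_0m$ throughout $I$, for a constant $c_0$. Test the points at which $\hat f$ passes $-2c_0m$ and $2c_0m$, if they exist. If the estimate is good, then either we stop or $V$ drops to $O(V^{0.8})$.

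The expected number of rounds is $O(\log\log n)$, so the phase takes $O(n)$ expected time.

### 2.5. Phase 2

If $f=\Psi(\Phi_{zu}(f_u))$, then $f=\Psi(0)+\Phi_{zu}(0)+f_u+O(1)$, and the three terms are nondecreasing. By (2), every derived formula $G$ therefore varies by at most $V+O(1)$ on $I$.

We can make $G$ steady by a binary search over the multiples of $1/8$ in its range. Each step finds the threshold of some $G+c$ and tests it. There are $O(\log\log n)=O(h)$ steps. We call this *settling* $G$.

Put $g=h^3$, and call a node $z$ *small* if $f_z$ has size $|f_z|<n/g$. Divide the other nodes into *segments*, the maximal connected sets on which $\lfloor g|f_z|/n\rfloor$ is constant. Each segment is a vertical path. At most $g/i$ segments have the value $i$, so there are $O(g\log g)$ in all. If $z$ and its descendant $u$ lie in one segment, then $\Phi_{zu}$ has size $O(n/g)$, and all its nodes off the path are small.

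Apply Assertion 3 with $R=h^{24}$ to each of two families, settling every sampled formula that is not steady.

1. The formulas $f_z$, with $z$ a uniformly random small node.
2. The formulas $\Phi^*_{zu}(c)$, with $z$ uniform among the other nodes, $u$ uniform in the segment of $z$, and $c$ uniform in $\{0,1/8,\dots,7/8\}$. A draw with $u$ above $z$ counts as steady.

Checking the samples costs $O(R(n/b)\log b)=O(n)$. Settling takes an expected $O(h\log h)$ calls of the given solver, each of cost $O(hn/g)$. This is also $O(n)$.

Let $\ell(z)$ count the pairs $(u,c)$ for which the formula of the second family is still unsteady. By Assertion 3,

$$E\sum_{\text{segments }Q}\frac1{|Q|}\sum_{z\in Q}\ell(z)\le\frac{16n}{R}. \tag{3}$$

### 2.6. Phase 3

Process the segments from the bottom up. In a segment with lowest node $u$, draw $R'=h^{12}$ uniform nodes $z$, and settle each $f_z$ that is not steady.

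These formulas may be large. By (2), however, $f_z+c$ has the same threshold as

$$G=f_u\oplus\Phi^*_{zu}(c).$$

Let $\nu$ count the unsteady nodes that are small or belong to earlier segments, at the moment the current segment is begun. Then $G$ has at most $\nu+\ell(z)+O(1)$ unsteady nodes, because the steadiness of a reversed context depends only on $c$ modulo 1. We compress $G$ with $b'$ and give the result to the solver. Settling $f_z$ thus costs

$$O\bigl(h^2(n/b'+b'\nu+b'\ell(z))\bigr).$$

Assertion 3 gives $E\nu\le2n/R'$. It also shows that, conditional on the past, an expected $O(\log h)$ nodes are settled in each segment. For the terms $\ell(z)$ we charge all $R'$ samples and use (3). The expected total is

$$O\Bigl(g\log^2h\cdot h^2\bigl(\tfrac n{b'}+\tfrac{b'n}{R'}\bigr)+\tfrac{h^2b'R'n}{R}\Bigr)=O(n).$$

The checks and tests also cost $O(n)$.

Now $f$ has an expected $O(n/R')$ unsteady nodes. One more compression and one more call of the solver find its threshold in $O(n)$ expected time. This proves Assertion 2.

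It remains to account for floors. Store every number together with its integer part, so that sums and $\oplus$ need only comparisons. Pass the current interval to each call of a solver. If the integer parts of the shifts are known at one point of $I$, those at another are found by doubling search. This adds $O(S|I|)$ to an evaluation or a call, which is $O(n)$ during the first bisections and $O(n/b^2)$ afterwards. In the calls of Phase 1 the search is absorbed by the factor $\log^3n$.

Thus floors are needed only for the initial values of the shifts of $s-p$. Their absolute values sum to $O(n+p)$, so counting suffices when $p=O(n)$. Theorem 1 follows.

## 3. The lower bound

### 3.1. An overview

We first describe a problem about hidden bits. A *program* has a parameter $\mu\in\{0,\dots,\Lambda-1\}$. It moves a point $y\in\frac1K\mathbb Z$, starting from 0, by a sequence of operations of two kinds.

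- A *hidden layer* maps $y$ to $y+v(y)/K$, where $v(y)\in\{0,1\}$ depends only on $y$ modulo 1. Its $K$ bits are called *cells*.
- A *public step* applies a map $G_\mu$ that is nondecreasing in $y$ and in $\mu$, commutes with adding 1, and satisfies $G_\mu(y)\ge y$.

The *answer* is the least $\mu$ for which the final position is at least a given integer $P$, or $\Lambda$ if there is none. A program has *size* at most $Z$ if $Z$ bounds $K$, $\Lambda$, $P$, the number of operations and every displacement.

A *procedure* sees the public steps and probes cells adaptively. Let $k$ divide $K$, and divide $[0,1)$ into $k$ equal *sectors*. We will label each pair (hidden layer, sector) *hot* or *cold*. A hot pair is one on which a computation tree has spent substantial work. Cells of cold pairs can still be probed by luck.

A random set is *$\rho$-sparse* if it contains any given $m$ elements with probability at most $\rho^m$.

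**ASSERTION 5.** *There is a constant $\rho>0$ such that, for every large $k$, there is a random program of size $\exp\exp O(k)$ with the following property. Suppose that a randomized procedure finds the answer with probability at least $0.6$. Suppose also that the pairs are labeled, depending on the program and the procedure's random choices, so that for each fixed program the probed cells of cold pairs form a $\rho$-sparse set. Then, with probability at least $1/2$, at least $1/400$ of the pairs are hot.*

*The numbers $K,\Lambda,P$ and the sequence of kinds of operations are not random.*

This is proved in §4. Here we deduce Theorem 2. Choose $k=\Theta(\log\log n)$ so that the size is $Z\le n^{0.1}$, and let $L$ be the number of hidden layers.

### 3.2. The caterpillar

The *collapse* $[l,r]$, where $0<r-l<1$, sends $[l,r]+j$ to $r+j$ for each integer $j$ and fixes all other points. Given collapses $[l_i,r_i]$, $1\le i\le m$, with midpoints in $(-1,1)$, take a path of length $3m+3$ rooted at its far end. At distance $3i-(l_i+r_i)/2$ from its start, attach a leg of length $(r_i-l_i)/2$.

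Put $\lambda=1+\mu\zeta$, with $\zeta>0$ very small. At distance $X$ along the path, write the value of the formula of §2.1 as $y+\lambda X$. Then $y$ starts at 0 and changes only at the legs. Leg $i$ performs the collapse

$$[\,l_i-\mu\zeta(3i-l_i),\ r_i-\mu\zeta(3i-r_i)\,]. \tag{4}$$

The position $z/K$ of the program will be represented by $x_z+O(\zeta)$, where

$$\zeta\ll\omega\ll x_0\ll\dots\ll x_{K-1}\ll1,\qquad x_{z+K}=x_z+1.$$

Here $n$ is fixed, and $a\ll b$ means that $a$ is smaller than every relevant power of $b$. The first collapse is $[-\omega,x_0]$.

*Public steps.* Write a step as a map $G_\mu$ of the index $z$. The map $\min(G_\mu(z),z+j+1)$ is obtained by following $\min(G_\mu(z),z+j)$ with the map that increments $z$ exactly when $G_\mu(z-j)>z$. A step is therefore a composition of $ZK$ maps of the form "increment $z$ if $\mu\ge\theta_z$", with integers $0\le\theta_z\le\Lambda$.

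To realize such a map, use for each $0\le z<K$ two consecutive collapses, numbered $i$ and $i+1$:

$$[x_z-\omega,\ x_z+4\Lambda i\zeta],\qquad [x_z+(4\Lambda i+3\theta_z-1)\zeta,\ x_z+\omega].$$

By (4), the first takes a point representing $z$ to $x_z+(4\Lambda-3\mu)i\zeta+o(\zeta)$. This exceeds all earlier representatives of $z$. The second catches that point exactly when $\mu\ge\theta_z$. Finish with the $K$ *closing* collapses $[x_z+\omega/2,x_{z+1}]$.

*Hidden layers.* Let $H$ be the largest multiple of $k$ not exceeding $n/(20L)$. A hidden layer consists of $H$ collapses $[u_e,u_e+\omega]$, called *items*, followed by the closing collapses. The items are arranged at random as follows.

1. Divide them evenly among the sectors. An item of sector $i$, $0\le i<k$, receives a uniform *key* in $((i+1)/k,(i+2)/k)$. The variable $x_z$ has key $z/K$.
2. For each cell $z$, choose a distinct uniformly random item $e$ of its sector and *tie* it to the cell. Put $u_e=x_z-\delta_e$ if the bit is 1, and $u_e=x_z+\delta_e$ if it is 0.
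3. All other items are *free*, and their $u_e$ are separate variables.

The variables are ordered by $\ll$ as follows: first $\zeta$, then the $\delta_e$ in order of index, then $\omega$, and then the $x_z$ and the free $u_e$ in order of key. All are positive and $\ll1$. A free item never catches the point. A tied item catches it exactly when the point is at its cell and the bit is 1.

The caterpillar therefore simulates the program. It has $m\le n/10$ legs. Take $p=3m+3+P\le n$. By Assertion 1, comparing $r_p$ with the numbers $1/(2(1+\mu\zeta))$ gives the answer.

Suppose that a randomized tree of depth $t$ computes $r_p$. Prepend the computation of the edge lengths and append these comparisons. Remove divisions by carrying numerators and denominators. The depth becomes $O(t+n)$, and every test concerns a polynomial.

Give the $i$th largest variable the value $R^{-R^i}$, and let $R\to\infty$. The sign of any fixed polynomial is eventually that of its *leading term*. This is the term whose exponent vector is lexicographically least, with the variables listed in the order above. There are finitely many programs, ties and orders. By bounded convergence and averaging, some deterministic tree is correct with probability at least $0.6$ when signs are evaluated by leading terms. Fix such a tree.

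Changing a hidden bit only replaces $\delta_e$ by $-\delta_e$. We say that a test *probes* a cell if the corresponding $\delta_e$ occurs in its leading monomial. The outcome of the test depends only on the probed bits. Hence the tree is a procedure in the sense of §3.1, and its random choices are the arrangement of the items.

### 3.3. The cost of probing

Let $F$ be the product of the nonzero polynomials tested in a run, after substituting for the tied items. Let $\alpha$ be its leading exponent vector.

Consider the monomials of $F$ that agree with $\alpha$ in $\zeta$, in every $\delta_e$, in $\omega$, and in all variables of key less than $\kappa$. A free item $e$ is *ready at $\kappa$* if none of these monomials has a smaller exponent of $u_e$ than $\alpha$ has.

Readiness persists as $\kappa$ grows, and every free item is ready at its own key. Initial forms multiply and least exponents add, so an item that is ready for $F$ is ready for each factor of $F$.

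Call a free item *late* if it is not ready at its key minus $2/k$. A pair (layer, sector) is *hot* if more than a fraction $\varepsilon$ of its free items are late. The constant $\varepsilon$ is chosen below.

**ASSERTION 6.** *Take any free items that are not late, and tie each to some cell of its sector, in addition to the existing ties. The path in the tree does not change. Neither do the exponents of the old $\delta_e$ in the leading monomials, and the new $\delta_e$ do not occur in them.*

*Proof.* Each of these items has a larger key than its cell and is ready at the key of its cell. A zero polynomial stays zero. For a nonzero tested polynomial with leading exponent $\alpha$, we claim that the new leading term comes from the old one by replacing each newly tied $u_e$ by its $x_z$.

Terms containing a new $\delta_e$ come later in the order, so we may set the new $\delta_e$ to zero. Let $\beta\ne\alpha$ be another exponent vector, and let $w$ be the first variable in which they differ. Then $\beta_w>\alpha_w$. If $w$ has no key, the comparison is unaffected.

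Otherwise, readiness gives $\beta_e\ge\alpha_e$ for every item newly tied to a cell whose key is at most that of $w$. After substitution, $\beta$ is thus at least $\alpha$ in every variable up to that key. It is strictly larger in $w$, or in the $x_z$ that replaces $w$. The claim follows. ∎

**ASSERTION 7.** *If $\varepsilon$ is small enough in terms of $\rho$, then for every fixed program the probed cells of cold pairs form a $\rho$-sparse set.*

*Proof.* Fix $j$ cells and a large constant $g$. For each cell choose $g-1$ random free items of its layer and sector, all distinct. Together with its tied item, these are the cell's *candidates*. Let $A$ be the set of late free candidates.

First condition on the candidate sets, all keys, and the ties of the other cells. The $g^j$ choices of the tied candidates are equally likely. Suppose that all $j$ cells are probed. Tie every candidate outside $A$ to its cell. By Assertion 6, the originally tied candidates are exactly those whose $\delta_e$ occur in leading monomials of the resulting run. So $A$ determines the choice.

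There are at most $(4eg)^{j/4}$ sets $A$ with $|A|\le j/4$. Hence the probability that all $j$ cells are probed and $|A|\le j/4$ is at most $(4eg)^{j/4}g^{-j}$.

Next condition on the arrangement, leaving the free candidates random. If all $j$ cells lie in cold pairs, then $|A|>j/4$ has probability at most $2^{gj}\varepsilon^{j/4}$.

Choose $g$ large and then $\varepsilon$ small. The two bounds sum to at most $\rho^j$. ∎

By Assertions 5 and 7, there is a constant $c>0$ such that at least $cn$ items are late with probability at least $1/2$. The next assertion then gives $t=\Omega(n\log k)$, which is Theorem 2.

**ASSERTION 8.** *The probability that at least $cn$ items are late is at most $2^{O(t+n)}(2/k)^{cn}$.*

*Proof.* Fix the program and the ties. The keys of the free items range over a cube of side 1. Their joint density is at most $e^n$, since it differs from the uniform density only by the requirement of an even division among sectors.

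There are $2^{O(t+n)}$ paths, and each determines $F$. The vector $\alpha$ is a vertex of the Newton polytope of $F$, so by the Appendix it has $2^{O(t+n)}$ possible values. The set $A$ of late items has at most $2^n$ possible values. Fix the path, $\alpha$ and $A$. It suffices to show that the corresponding key vectors have volume at most $(2/k)^{|A|}$.

As $\kappa$ grows, a late item becomes ready just after the key of some earlier variable. Replace its own key by the difference of the two keys, which lies in $(0,2/k]$. Leave the keys of the other items unchanged.

This transformation is injective. Indeed, the keys can be recovered in increasing order, since $F$, $\alpha$ and the variables already passed determine which items are ready. For each order of the keys, the transformation is affine and triangular with unit diagonal. It therefore preserves volume, and its image has volume at most $(2/k)^{|A|}$. ∎

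## 4. The hard programs

We now prove Assertion 5. The program is a hierarchy of *boxes*. A box with $K'$ *tracks* is a consecutive part of the program that maps each $y\in\frac1{K'}\mathbb Z$ to $y+v(y)/K'$ plus an integer independent of $y$. Its bits $v(y)$, indexed by the tracks $y$ modulo 1, are again called cells.

The lower part of the hierarchy makes lucky probes useless. The upper part forces $k-1$ successive passes, each through new sectors.

### 4.1. Counters

A *counter* with parameters $N$ and $B\le N/2$ stores a bit $v$ by marking a uniformly random set of $B+v$ among $N$ positions. Let $v$ be stored in $w$ independent counters. A strategy that inspects positions adaptively is *modest* if it inspects at most $(1-\gamma)N$ positions of each counter.

**ASSERTION 9.** (a) *The views of a modest strategy for $v=0$ and $v=1$ have total variation distance $O(\sqrt{w/(\gamma B)})$.*

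(b) *Consider any two distributions of marks for which this distance is always at most $\epsilon^2$. There is a simulator that answers inspections with exactly the right distribution, and first looks at $v$ only when the strategy ceases to be modest or when a "leak" occurs. A leak has probability at most $2\epsilon$ under every strategy.*

*Proof.* (a) Whatever positions are chosen, the answers from a counter are draws from an urn without replacement. Reveal all but $r=\lceil\gamma N\rceil$ draws, and let $Y$ be $B$ minus the number of marks seen. For either value of $v$, the variable $Y$ has mean $\nu+O(1)$ and variance $O(\nu)$, where $\nu=rB/N\ge\gamma B$. The likelihood ratio is

$$\frac{(r-Y)(B+1)}{(Y+1)(N-B)}=1+O\Bigl(\frac{|Y-\nu|+1}{\nu}\Bigr)\quad\text{for }|Y-\nu|\le\nu/2.$$

The other outcomes have probability $O(1/\nu)$ by Chebyshev's inequality. So the squared Hellinger distance is $O(1/\nu)$. It is subadditive over independent counters, and (a) follows.

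(b) Let $P_v(\tau)$ be the probability of the answers in a history $\tau$. Put $Q(\tau)=(1-\epsilon)P_0(\tau)$ if $\tau$ is modest and $P_1\ge(1-\epsilon)P_0$ holds on $\tau$ and all its prefixes. Otherwise put $Q(\tau)=0$. Then $Q\le\min(P_0,P_1)$.

At the first inspection, the simulator leaks with probability $\epsilon$. As long as it has not seen $v$, it answers $a$ with probability $Q(\tau a)/Q(\tau)$, and looks at $v$ with the remaining probability. Once it has seen $v$, it answers with probabilities proportional to $P_v(\tau a)-Q(\tau a)$. By induction, each history has probability $P_v(\tau)$.

Stop a modest strategy when $P_1\ge(1-\epsilon)P_0$ first fails. The bound on total variation shows that this happens with $P_0$-probability at most $\epsilon$. Hence a leak has probability at most $2\epsilon$. ∎

For several simulators with independent coins, the set of those that leak is $2\epsilon$-sparse. To see this, take for each simulator the largest conditional probability of a leak over all future strategies. An inspection changes only one of these numbers and does not increase its expectation. Their product is therefore a supermartingale.

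Below, we answer the procedure's probes through a chain of such simulators, each obtaining its bit from the next. This does not change the distribution of the run. A bit is *read* when its simulator looks at it.

### 4.2. Protection against luck

Let $N_1$ be a large even constant, and let $N_{r+1}$ be the least even integer that is at least $N_r^{1.1}$. Put $\gamma_r=N_r^{-0.01}$. We may assume $\theta_r=\prod_{i\le r}(1-2\gamma_i)\ge1/2$ for all $r$.

A box of *rank* 0 is a hidden layer. A box of rank $r$ consists of $N=N_r$ boxes of rank $r-1$ and a public rounding step. The interval from each of its tracks to the next is divided into $N$ tracks of rank $r-1$, with offsets $0,\dots,N-1$.

Each cell stores its bit $v$ in a counter $\xi\in\{0,1\}^N$ with $B=N/2$, conditioned on

$$|\xi_1+\dots+\xi_i-i/2|\le N^{0.6}\quad\text{for all }i.$$

By Hoeffding's inequality, the excluded event has probability at most $2N\exp(-N^{0.2})$.

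In sub-box $i$, the cells with offsets within $N^{0.6}$ of $(i-1)/2$ all receive the bit $\xi_i$. They form one *group*. The other cells receive 0 and form groups of one.

A point entering at offset 0 leaves at offset $N/2+v$. The rounding step rounds offsets at most $N/2$ down, rounds the others up, and adds 1. So the box acts as required.

Let $d$ be the top rank, whose cells form groups of one. A group of rank $r\ge1$ has at most $3N_r^{0.66}$ cells. We give each group one simulator. By Assertion 9(a) and the bound on the excluded event, the relevant distance is

$$O(N_r^{-0.165})\le N_r^{-0.16}.$$

The leaking groups of rank $r$ are therefore $2N_r^{-0.08}$-sparse. A group of rank 0 is called read when one of its cells is probed.

The number of tracks of rank $d$ will be a multiple of $k$. A group and everything below it thus lie in one sector. Call a group of rank $r$ *lucky* if it is read although this sector is hot in less than a fraction $\theta_r$ of the hidden layers of its box.

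**ASSERTION 10.** *If $\rho$ is a small enough constant, the lucky groups of rank $r\ge1$ are $3N_r^{-0.04}$-sparse.*

*Proof.* Write $N=N_r$ and $\gamma=\gamma_r$. The lucky groups of rank $r-1$ are $\gamma/(2e)$-sparse. For $r=1$ this holds because they are $N_1\rho$-sparse. For $r>1$ it holds by induction.

If a group is read without a leak, then more than $(1-\gamma)N$ positions of one of its counters have been inspected. Each such position is a read group of rank $r-1$. If the given group is lucky, at least $j=\lceil\gamma N\rceil$ of these are lucky.

Different groups have different subgroups. By a union bound, the groups with such a counter are sparse with parameter

$$N\binom Nj\Bigl(\frac{\gamma}{2e}\Bigr)^j\le N2^{-\gamma N}\le2N^{-0.08}.$$

Finally, the union of two $\pi$-sparse sets is $2\sqrt\pi$-sparse. Indeed, $m$ elements can be divided between them in $2^m$ ways, and one part has at least $m/2$ elements. ∎

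The boxes of rank $d$ will be called boxes of *level* 0. Suppose that there are $U_0$ of them, with $K_0$ tracks each. Take the least $d$ with $N_d^{0.04}\ge kU_0K_0$. Then

$$\text{with probability }1-o(1),\text{ no cell of level 0 is lucky.} \tag{5}$$

Both $K$ and $L$ are polynomial in $kU_0K_0$.

### 4.3. The levels

For $0\le j\le k$ there are $U_j$ boxes of level $j$, with $K_j$ tracks each. We put $U_k=1$ and $K_k=k$. A box of level $j\ge1$ contains $M_j$ boxes of level $j-1$, divided into $k$ equal consecutive *parts*.

Define, for $j=k,\dots,1$,

$$D_j=1+\sum_{i>j}2D_iU_{i-1}+8(k+1)\sum_{i\ge j}U_i,\qquad Z_j=k^{k^2}U_jK_jD_j,$$

$$B_j=Z_j^{10},\qquad M_j=2kZ_j^{60},\qquad K_{j-1}=K_jk^k(B_j+2),\qquad U_{j-1}=U_jM_j.$$

Since $Z_{j-1}\le Z_j^{O(1)}$, all these numbers are $\exp\exp O(k)$.

Identify $\mu$ with a sequence $(m_1,\dots,m_k)$, where $0\le m_j\le U_{j-1}$, in lexicographic order. The $j$th *label* is $c_j=m_j\bmod k^k$. The action of a box of level $j$ modulo 1 will depend on $c_1,\dots,c_j$. Accordingly, a cell of level $j$ is specified by a box, a track and these labels. There are at most $Z_j$ such cells.

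For $1\le j\le k$, each box of level $j-1$ receives a *noise bit* for each sequence $c_1,\dots,c_{j-1}$. These bits are independent, and each equals 1 with probability $Z_j^{-13}$.

The cells are filled from the top down. Those of level $k$ hold 0. Each cell of level $j\ge1$ stores its bit in a counter with parameters $M_j,B_j$, whose positions are the sub-boxes.

Fix a box of level $j$ and labels $c_1,\dots,c_{j-1}$. Let $\sigma_1,\sigma_2,\dots$ be the corresponding noise bits of its sub-boxes, and put $\eta=1/K_{j-1}$. Consider the cell with track $y$ and last label $c_j$, and let $\pi_1,\dots,\pi_k$ be the base-$k$ digits of $c_j$. In sub-box $i$, belonging to part $s$, this cell has a *slot* of $B_j+2$ consecutive tracks starting at

$$y+\frac{\pi_s}{k}+\eta\,c_j(B_j+2)+\eta(\sigma_1+\dots+\sigma_{i-1}). \tag{6}$$

As $y$ and $c_j$ vary, the slots partition the tracks of the sub-box. A cell of sub-box $i$ holds 1 if $\sigma_i=1$, or if it lies in the slot of a cell whose counter marks $i$. Otherwise it holds 0.

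A *collision* is a mark at a position with $\sigma_i=1$. Level $j$ has at most $Z_j^{12}$ marks, and they are independent of the noise bits of level $j-1$. So the probability of any collision is $o(1)$.

The box has $k+1$ public steps.

- Before the first part, add $\pi_1/k+\eta c_j(B_j+2)$.
- Before part $s>1$, add $(\pi_s-\pi_{s-1})/k$.
- At the end, subtract $\pi_k/k+\eta c_j(B_j+2)$ and the fractional part of $\eta\sum_i\sigma_i$. Then round to a multiple of $1/K_j$, downward if the remainder is at most $B_j\eta$ and upward otherwise.

Each step moves a point by less than 4. Let $\iota_j\ge0$ be the lexicographic index of $(m_1,\dots,m_j)$. Adding $8(1+\iota_j)$ to each step makes it a legitimate public step.

Without collisions, a point stays in its slot and advances within it once for each mark. The box therefore acts as required. The noise contributes the integer $\lfloor\eta\sum_i\sigma_i\rfloor$ to the displacement. Let $W_j$ be the sum of these integers over all boxes of level $j$. It depends on $\mu$ only through $c_1,\dots,c_{j-1}$, and $0\le W_j\le U_{j-1}$.

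The program consists of the top box and one last public step. That step adds

$$\sum_j\bigl(D_jm_j-(W_j\bmod D_j)-8(k+1)U_j\iota_j\bigr)$$

and a fixed integer that makes the displacement nonnegative. The choice of $D_j$ makes it nondecreasing in $\mu$.

Without collisions, the final position is

$$P_0+\sum_jD_j\bigl(m_j+\lfloor W_j/D_j\rfloor\bigr)$$

for a fixed integer $P_0$. This is strictly increasing in $\mu$. Put $P=P_0+\sum_jD_jU_{j-1}$. The answer is then given recursively by

$$m_j^*=U_{j-1}-\bigl\lfloor W_j(c_1^*,\dots,c_{j-1}^*)/D_j\bigr\rfloor,\qquad c_j^*=m_j^*\bmod k^k. \tag{7}$$

We use (7) as the definition of $c_j^*$ even if there is a collision. The program has size $\exp\exp O(k)$.

### 4.4. Counting the passes

Give each cell of level $j\ge1$ a simulator with $\gamma=1/(10k)$. Reading a cell of level $j-1$ inspects one position in the counter of the cell whose slot contains it. In Assertion 9 we can take $\epsilon=Z_j^{-2}$. Hence, with probability $1-o(1)$, none of these simulators leaks.

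For $0\le j<k$, level $j$ is *completed* when half of its boxes first contain a read cell with labels $c_1^*,\dots,c_j^*$. Let $Y_j$ be the set of pairs (box of level 0, sector) that contain a read cell at that moment. Let $Y$ be this set at the end of the run. If level $j$ is never completed, put $Y_j=Y$.

**ASSERTION 11.** *Let $1\le j\le k$. One can condition on information that determines*

(i) *the probes and the reads below level $j$ until level $j-1$ is completed, or for the whole run and its output if it is never completed;*

(ii) *the labels $c_1^*,\dots,c_{j-1}^*$; and*

(iii) *the noise bits of levels below $j$ in all but one box of level $j$,*

*in such a way that every value of $c_j^*$ still has probability at most $2k^{-k}$.*

*Proof.* The statement concerns only the noise and the activity below level $j$. We may therefore draw the marks of levels $j$ and above in advance.

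Fix these marks, the coins of the procedure and of the lower simulators, and the noise bits of all levels other than $j-1$. This determines (ii). Fix also the noise bits of level $j-1$ for all other label sequences. There remain $U_{j-1}$ independent noise bits, one for each box of level $j-1$.

Divide these boxes into consecutive *stretches*. Cut at the boundaries of the boxes of level $j$, and let each marked box be a stretch by itself. There are at most $3Z_j^{12}$ stretches. Reveal the sum of the remaining bits in each stretch modulo $K_{j-1}$. Reveal also $W_j\bmod D_j$ for the labels in (ii).

All public steps are now known. So is the position (6) of every slot in a marked box. A cell of level $j-1$ therefore depends on at most one unknown bit, that of its own box.

Follow the run as in (i), revealing these bits when they are needed. At least half remain unrevealed, so some stretch has $m\ge Z_j^{47}$ unrevealed bits. Reveal all bits except these $m$. This gives (iii).

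Let $X$ be their sum. The only condition on this binomial variable is its residue modulo $K_{j-1}D_j$. Increasing $X$ by $K_{j-1}D_j$ decreases $m_j^*$ by one. It thus suffices to show that the unconditioned $X$ is nearly uniform modulo

$$q=K_{j-1}D_jk^k\le Z_j^{13}.$$

Every nontrivial Fourier coefficient of $X$ modulo $q$ has absolute value at most

$$\exp(-mZ_j^{-13}/q^2)\le\exp(-Z_j^8).$$

Hence each residue has probability $(1+o(1))/q$, as required. ∎

**ASSERTION 12.** *With probability $1-o(1)$, the following holds for all $1\le j<k$. If level $j$ is completed and $|Y_{j-1}|\le kU_0/200$, then $|Y_j\setminus Y_{j-1}|\ge U_0/10$.*

*Proof.* Suppose that a cell of level $j$, with labels $c_1^*,\dots,c_j^*$ and track in sector $a$, has been read. In the absence of leaks above level 0, more than a fraction $1-\gamma$ of its slots contain a read cell. Descending through the levels, we find read cells in at least a fraction $(1-\gamma)^j\ge0.9$ of the boxes $b$ of level 0 below it.

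By (6) and $\sum_i1/K_i\le2/k$, the cell found in $b$ lies in one of the four sectors

$$a+\pi_{s(b)}+o_b+\{0,1,2,3\}\pmod k. \tag{8}$$

Here the $\pi_s$ are the digits of $c_j^*$, and $s(b)$ is the part containing $b$. The integer $o_b$ depends only on the earlier labels and on the noise bits of lower levels inside the given box of level $j$.

Condition as in Assertion 11, and assume $|Y_{j-1}|\le kU_0/200$. In at least 90% of the boxes of level $j$, the set $Y_{j-1}$ has density at most $1/20$. Take such a box, other than the exceptional one in (iii), and fix $a$.

Consider the fraction of its boxes $b$ for which (8) meets $Y_{j-1}$. If $c_j^*$ were uniform, this would be the average of $k$ independent variables in $[0,1]$, with expectation at most $1/5$. By Hoeffding's inequality and Assertion 11, it exceeds $1/2$ for some $a$ with probability at most $2ke^{-0.18k}$. By Markov's inequality, this happens in at most 10% of the boxes of level $j$, except with probability $o(1/k)$.

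When level $j$ is completed, at least 29% of its boxes therefore contain a read cell with the required labels and have this fraction at most $1/2$ for every $a$. In each of them, at least 40% of the boxes $b$ contribute a pair to $Y_j\setminus Y_{j-1}$. Since $0.29\cdot0.4>0.1$, a union bound over $j$ finishes the proof. ∎

*Proof of Assertion 5.* Without collisions, the answer determines $c_k^*$. By Assertion 11, the probability of giving this label correctly without completing level $k-1$ is $o(1)$. So with probability at least $0.6-o(1)$, level $k-1$ is completed, and the conclusions of (5) and Assertion 12 hold.

Suppose that in this event $|Y|\le kU_0/200$. If level $j\ge1$ is completed, then $Y_j\setminus Y_{j-1}$ is nonempty, so level $j-1$ was completed earlier. Downward induction gives $Y_0\subset\dots\subset Y_{k-1}$ and $|Y|\ge(k-1)U_0/10$, a contradiction.

Thus $|Y|>kU_0/200$. By (5), for every pair in $Y$ the sector is hot in at least half of the hidden layers of the box. At least $1/400$ of all pairs (hidden layer, sector) are therefore hot. ∎

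## Appendix. Counting the vertices of a Newton polytope

The Newton polytope of a polynomial is the convex hull of its exponent vectors; see [12] for its role in algebraic complexity. We need a bound that allows cancellation. The last step of the proof is a Sard-type argument in the spirit of [14].

**ASSERTION 13.** *If a nonzero real polynomial $F$ in $m$ variables is computed with $t$ additions, subtractions and multiplications, then its Newton polytope has $2^{O(t+m)}$ vertices.*

*Proof.* Choose $\theta\in\mathbb Z^m$ so that the numbers $\theta\cdot\alpha$ are distinct for distinct vertices $\alpha$. Put

$$D=\sum_i\theta_i\frac{x_i\,\partial_iF}{F},\qquad \Omega_\epsilon=\Bigl\{x>0:\ F(x)\ne0,\ \sum_i(x_i\,\partial_iD)^2<\epsilon\Bigr\}.$$

By the theorem of Baur and Strassen [1], all first partial derivatives of a rational function can be computed at a constant multiple of its cost. Hence $\Omega_\epsilon$ is defined by a computation with $O(t+m)$ operations and sign conditions. By Ben-Or's bound [2], such a set has at most $M=2^{O(t+m)}$ connected components. So $D(\Omega_\epsilon)$ is a union of at most $M$ intervals.

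For a vertex $\alpha$, choose $w\in\mathbb Z^m$ whose inner product is minimized on the polytope only at $\alpha$. Along $x_i=s^{w_i}$, as $s\to0^+$, we have $D\to\theta\cdot\alpha$ and $x_i\partial_iD\to0$. Thus every $\theta\cdot\alpha$ lies in the closure of $D(\Omega_\epsilon)$.

Suppose that there are more than $M$ vertices. Then $D(\Omega_\epsilon)$ contains the open interval between two consecutive values $\theta\cdot\alpha$. The sets $\Omega_\epsilon$ are nested, so one such interval works for all $\epsilon>0$. Choose in it a number $c$ that is transcendental over the field generated by the coefficients of $F$.

For every $\epsilon>0$ there is an $x\in\Omega_\epsilon$ with $D(x)=c$. By Tarski's transfer principle, this also holds in the field of real Puiseux series, with $\epsilon$ the positive infinitesimal indeterminate.

Take a derivation of $\mathbb R$ that vanishes on the coefficients of $F$ and has $c'=1$. Extend it to Puiseux series coefficient by coefficient. Differentiating $D(x)=c$ gives

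$$1=\sum_i(x_i\,\partial_iD)(x)\,\frac{x_i'}{x_i}.$$

In each term, the first factor has positive order in $\epsilon$ and the second has nonnegative order. The right side is therefore infinitesimal, a contradiction. ∎
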